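\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\def\t{\theta}
\def\hth{\hat{\theta}}

\title{\textsc{Persuading an Investor Who Can Inspect Cheaply: the Value of Coordination among Evaluators}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A government publishes evaluations of projects with spillovers. An investor may then inspect any project at a small cost $e$ before choosing from a finite menu of portfolios. Returns have a density on a cube that is bounded above and away from zero. We determine the order of the government's largest gain over full disclosure. It is $e^{1/2}$ if evaluation is centralized. It is $e^{k/(k+1)}$ if agencies evaluate independently, where $k$ is the smallest number of agencies involved in a margin on which government and investor disagree. Until the centralized order is reached, a deliberation among the agencies with $M$ possible transcripts multiplies the gain by order $M^{1/(k+1)}$ if it is public and by $M^{1-o(1)}$ if it is confidential. When the investor funds at most one of several independently evaluated projects, with independent returns, continuous densities, a common cost and positive spillovers, we also find the leading constants. Pass--fail tests are then asymptotically optimal and gain order $e^{1/2}$, while the best policy that deters inspection gains only order $e\ln(1/e)$.
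\end{abstract}

\newpage

\section{Introduction}

A government that cannot pay for an industrial project can still evaluate it and publish the result, in the hope of attracting private capital. \citet{RSZ} model this as Bayesian persuasion \citep{KG} with two distinctive features. The government evaluates competing projects independently of one another. And after reading the evaluations, the investor can learn the return of any project herself at a cost $e$, which is low in a developed financial market. They study two projects with binary returns and binary signals, and consider policies under which the investor does not inspect.

Their model raises three broader questions. How much of the government's influence survives as the financial market develops? How does the answer depend on the way evaluation is organized? And should the government try to deter inspection at all?

We answer these questions for small $e$ in an economy with any fixed number of projects and a finite menu of portfolios. Returns may be correlated, but have a density on a cube that is bounded above and away from zero. The projects are divided among agencies, each of which observes only its own. We call the government's gain over full disclosure its \emph{premium}. The order of the premium depends on the economy through a single integer $k$: the smallest number of agencies whose projects enter a margin of choice on which government and investor disagree. For the choice between two projects evaluated by different agencies, $k=2$.

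There are four findings. First, the best premium is of order $e^{1/2}$ under centralized evaluation and of order $e^{k/(k+1)}$ under independent evaluation. If $k\ge2$, the share of the centralized premium that independent agencies can obtain therefore tends to zero as the market develops.

Second, suppose the agencies deliberate in public before reporting, using a protocol with at most $M$ possible transcripts. The best premium is then of order
$\min\{M^{1/(k+1)}e^{k/(k+1)},e^{1/2}\}$, uniformly in $M$.

Third, confidentiality changes the return to deliberation. If the investor knows the protocol but does not see the transcript, the best premium is of order $\min\{Me^{k/(k+1)},e^{1/2}\}$, up to a factor $\exp(O(\sqrt{\ln M}))$. In this sense one confidential bit is worth $k+1$ public bits. The upper bound covers all interactive and randomized protocols. The matching policy uses a device from additive combinatorics.

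Fourth, deterrence can be very costly. Consider the counterpart of the economy of \citet{RSZ} with continuous densities: returns are independent, each project has its own agency, and the investor funds at most one project. We find the leading term of the best premium with and without the requirement of deterrence. Binary signals, which they assume, are asymptotically optimal. Deterrence, which they also assume, lowers the premium from order $e^{1/2}$ to order $e\ln(1/e)$.

\section{Related Literature}

The paper connects three lines of work. The first concerns persuasion of a receiver who can learn on her own \citep{BRV,RSZ,MM,Yang}. \citet{MM} show that an unrestricted sender can, without loss, provide whatever the receiver would have learned. We use their argument in the centralized benchmark, and measure how badly its conclusion fails for independent evaluations. \citet{Yang} characterizes optimal disclosure about a single project under costly verification. Our investor faces a search problem with optional inspection, as in \citet{Doval}.

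The second concerns the loss from independent signals when the receiver cannot inspect. \citet{DX} and \citet{MIC} obtain constant-factor guarantees in problems of selection among independent options. The closest paper is \citet{JWX}. For a receiver who cares about a sum of independent coordinates, they show that independent signals achieve at least a constant times the square of the optimal probability of action, and that the square is tight. Our independent policy has the same form as their coordinatewise pooling. \citet{AGZ} study many senders with noisy signals about a common state, and show that shared randomness hidden from the receiver can restore the centralized value. We study the gain over full disclosure when the receiver can inspect, which these comparisons of total payoffs do not determine. We also cover the range between independence and centralization, and to our knowledge give the first matching bounds on the value of limited public and confidential communication among evaluators.

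The third is communication complexity. We use its notion of a protocol and the product structure of transcripts \citep{Yao,KN}. Our confidential policy certifies a linear equation by reporting squared norms and inner products of digit vectors. That idea goes back to \citet{Behrend}. It underlies the multiparty protocol of \citet{CFL} and the dense graphs with large induced matchings of \citet{AMS}; see also \citet{AS}. What is new here is its use in a disclosure policy, and the proof that the resulting policy is nearly optimal.

Section \ref{sec:model} sets out the model and Section \ref{sec:bm} treats a single agency. Section \ref{sec:main} contains the main results, and Section \ref{sec:con} concludes. The proofs are in the Appendix.

\section{The Model}\label{sec:model}

There are a policy maker (PM, he), an investor (she), and $n$ projects. The vector of returns $\t\in[0,1]^n$ has a density $f$ with $0<\underline f\le f\le\overline f<\infty$. The investor chooses a portfolio $a$ from a finite set $\A\subset\mathbb R^n$. Portfolio $a$ costs $c_a$ and gives her
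\[
u_a(\t)=a\cdot\t-c_a .
\]
PM receives $u_a(\t)+\mu\cdot a$, where $\mu\in\mathbb R^n$ is the vector of spillovers. Let $u^*=\max_a u_a$, and let $a^*$ be the maximizer, which is almost surely unique. We assume throughout that every portfolio is the unique maximizer in some state, and that $\mu\cdot a$ is not constant on $\A$.

PM commits to an information policy, which generates a report $s$ in a standard Borel space. The investor knows the policy and sees $s$. She may then inspect projects one at a time, adaptively, paying $e>0$ to learn each $\t_i$. Finally she chooses a portfolio $\hat a$. She always uses an optimal strategy. PM's \emph{premium} is
\begin{equation}\label{eq:premium}
\E[u_{\hat a}+\mu\cdot\hat a]-\E[u^*+\mu\cdot a^*]
=\E[\mu\cdot(\hat a-a^*)]-\E[u^*-u_{\hat a}].
\end{equation}
We call $u^*-u_{\hat a}$ the investor's \emph{regret}.

The projects are partitioned into $N$ blocks. Agency $j$ observes the returns $\t^j$ in block $j$ and follows PM's instructions.

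\begin{definition}[Forms of evaluation]
A \emph{protocol} is a finite rooted tree. Each internal node belongs to an agency, which selects a child with probabilities that depend on its own returns. The leaf $m$ that is reached is the \emph{transcript}. Each agency $j$ then independently draws a report $s_j$ from a distribution that depends on $(m,\t^j)$. Evaluation is
\begin{enumerate}[(i)]
\item \emph{public} if the investor sees $s=(m,s_1,\dots,s_N)$;
\item \emph{confidential} if she sees only $s=(s_1,\dots,s_N)$;
\item \emph{independent} if the tree has one leaf.
\end{enumerate}
Under \emph{centralized} evaluation, the distribution of $s$ may depend on $\t$ in any way.
\end{definition}

Let $\Pi^{\rm cen}(e)$ and $\Pi^{\rm ind}(e)$ be the suprema of the premium over centralized and over independent policies, with the investor's ties broken in PM's favor. Define $\Pi^{\rm pub}(e,M)$ and $\Pi^{\rm conf}(e,M)$ in the same way for protocols with at most $M$ leaves. We refer to $\log_2M$ as the number of bits. Any random draw that the agencies share is part of the transcript and counts toward $M$.

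\begin{definition}[Contested margins]
A pair $\{a,b\}$ is a \emph{margin} if, at some interior state, the optimal portfolios are exactly $a$ and $b$. It is \emph{contested} if $\mu\cdot a\ne\mu\cdot b$. The \emph{order} of an affine function of $\t$ is the number of blocks on which it depends. The \emph{fragmentation index} $k$ is the smallest order of $u_a-u_b$ over contested margins.
\end{definition}

For example, let each project have its own agency. If the investor must fund exactly one project, and the spillovers differ, then $k=2$. If she must fund either all $n$ components of an industrial program or none, then $k=n$.

The letters $C$ and $\kappa$ denote positive constants, which may change from line to line. They depend on the economy and the partition, but not on $e$, $M$ or the policy. We write $x\asymp y$ if $\kappa y\le x\le Cy$.

\section{Benchmark Analysis: Economy with a Single Agency}\label{sec:bm}

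We begin with two observations that hold under every policy. The investor can always inspect the remaining projects, so she tolerates little regret.

\begin{lemma}[Regret]\label{lem:regret}
On the event that the investor inspects exactly the set $I$ and chooses $a$, almost surely $\E[u^*-u_a\mid s,\t_I]\le ne$. In particular, $\E[u^*-u_{\hat a}]\le ne$. Conversely, if $a$ uniquely maximizes $\E[u_a\mid s]$ and $\E[u^*-u_a\mid s]<e$, she chooses $a$ without inspecting.
\end{lemma}

A mistake with small regret can change the spillover only near a contested margin.

\begin{lemma}[Location of mistakes]\label{lem:geo}
There is a constant $K$ with the following property. For almost every $\t$ and every $a$ with $\mu\cdot a\neq\mu\cdot a^*(\t)$, some contested margin $\{a',b'\}$ satisfies
$|u_{a'}(\t)-u_{b'}(\t)|\le K\,(u^*(\t)-u_a(\t))$.
In particular, a contested margin exists.
\end{lemma}

\begin{proposition}[Centralized evaluation]\label{prop:cen}
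For all sufficiently small $e$, $\Pi^{\rm cen}(e)\asymp e^{1/2}$. The value $\Pi^{\rm cen}(e)$ is unchanged if PM is restricted to policies under which the investor never inspects.
\end{proposition}

A central evaluator can move a contested margin by a distance $\delta$. This changes the portfolio with probability of order $\delta$ and creates expected regret of order $\delta^2$. The investor accepts the distortion as long as that regret is below $e$.

\section{Optimal Information Design with Several Agencies}\label{sec:main}

\subsection{Characterization of the Premium}

Our main result gives the order of the premium under each form of evaluation.

\begin{theorem}[The value of coordination]\label{thm:main}
Fix an economy as in Section \ref{sec:model}, with fragmentation index $k$. There is $e_0>0$ such that, for all $e\le e_0$ and all integers $M\ge1$:
\begin{enumerate}[(i)]
\item $\Pi^{\rm ind}(e)\asymp e^{k/(k+1)}$;
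\item $\Pi^{\rm pub}(e,M)\asymp\min\{M^{1/(k+1)}e^{k/(k+1)},\,e^{1/2}\}$;
\item $\displaystyle \kappa\exp\big(-C\sqrt{\ln M}\big)\le\frac{\Pi^{\rm conf}(e,M)}{\min\{Me^{k/(k+1)},\,e^{1/2}\}}\le C$.
\end{enumerate}
The lower bounds hold however the investor breaks ties.
\end{theorem}

To see where the exponents come from, suppose the investor must fund $A$ or $B$, returns are independent and uniform, and PM prefers $A$. Under independent evaluation, one agency can certify that $\t_A\ge\frac12-\delta$ and the other that $\t_B\le\frac12$. If the investor funds $A$ on seeing both certificates, she errs on a small triangle with area of order $\delta^2$. Her expected regret is of order $\delta^3$. So $\delta$ can be of order $e^{1/3}$, and PM gains order $e^{2/3}$.

Coordination lets the agencies place many triangles along the diagonal $\t_A=\t_B$. If $J$ triangles share a total regret of order $e$, their total area is of order $J^{1/3}e^{2/3}$. Each triangle must be pooled with states in which $A$ is clearly better, so that inspection does not pay. Our public protocol uses about one transcript per triangle.

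A confidential protocol can do better, because one report may arise from different transcripts. When both returns are near the margin, the agencies use the deliberation to locate the state roughly, and encode its finer position in their reports. When $A$ is clearly better, they use it to draw random reports of the same form. With a suitable code, $M$ transcripts support $M^{3-o(1)}$ triangles, as long as the centralized order has not been reached.

The next proposition shows that no other design does better, whatever search strategy it induces. With Lemma \ref{lem:geo} and Proposition \ref{prop:cen}, it yields all the upper bounds in Theorem \ref{thm:main}.

\begin{proposition}[Mistakes near a hyperplane]\label{prop:upper}
Let $h$ be an affine function of order $r\ge1$, and let $K>0$. Under any protocol with at most $M$ leaves,
\[
\Pr\big(\hat a\ne a^*,\ |h(\t)|\le K(u^*-u_{\hat a})\big)\le
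\begin{cases}
C\,M^{1/(r+1)}e^{r/(r+1)}&\text{if it is public,}\\
C\,M\,e^{r/(r+1)}&\text{if it is confidential,}
\end{cases}
\]
where $C$ may also depend on $h$ and $K$.
\end{proposition}

Solving the bounds of Theorem \ref{thm:main} for $M$ gives the amount of deliberation that replaces centralization.

\begin{corollary}[Transparency of deliberation]
Let $k\ge2$ and $e\to0$. The number of bits that is necessary and sufficient for a premium of $e^{1/2+o(1)}$ is $\big(\frac{k-1}{2}+o(1)\big)\log_2(1/e)$ under public evaluation, and $\big(\frac{k-1}{2(k+1)}+o(1)\big)\log_2(1/e)$ under confidential evaluation.
\end{corollary}

\subsection{The Cost of Deterring Inspection}

We now specialize to the continuous counterpart of the economy of \citet{RSZ}.

\begin{definition}[Single-choice economy]
There are $n\ge2$ projects, each with its own agency. Returns are independent, with distribution functions $F_i$ and continuous positive densities $f_i$ on $[0,1]$. The investor either funds one project $i\in\{1,\dots,n\}$ at a common cost $c\in(0,1)$, or takes option $0$, which funds nothing and costs nothing. Every spillover $\mu_i$ is positive.
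\end{definition}

Let $\Pi^{\rm det}(e)$ be the supremum of the premium over independent policies and optimal strategies under which the investor never inspects. Write $\omega_i=\prod_{j\ne i}F_j(c)$.

\begin{theorem}[Leading terms]\label{thm:single}
In the single-choice economy, as $e\to0$:
\begin{enumerate}[(i)]
\item Under every independent policy, the probability that the investor funds one project when she would have funded another under full information is at most $Ce^{2/3}$.
\item The best independent premium satisfies
\[
\Pi^{\rm ind}(e)=(1+o(1))\,\sqrt{2e}\,\sum_i\mu_i\omega_i\sqrt{f_i(c)(1-F_i(c))},
\]
and deterministic pass--fail tests achieve this leading term.
\item The best independent premium without inspection satisfies
\[
\Pi^{\rm det}(e)=(1+o(1))\,e\ln(1/e)\sum_i\mu_i\omega_if_i(c).
\]
\end{enumerate}
\end{theorem}

By parts (i) and (ii), independent evaluation can raise total investment at order $e^{1/2}$, but cannot move capital between projects at that order. The tests in part (ii) set the bar slightly below $c$, and their leading term does not depend on the spillovers. If exactly one project passes, the investor funds it without inspection. If several pass, she inspects.

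To prevent these inspections, each agency would have to report precisely enough to settle the comparison with any rival. A precise report leaves little room to hide an unprofitable project. This is why $\Pi^{\rm det}(e)/\Pi^{\rm ind}(e)\to0$, although deterrence costs a central evaluator nothing.

\section{Conclusion}\label{sec:con}

When investors can inspect cheaply, the power of information policy depends on how evaluation is organized. If every contested margin involves several agencies, independent evaluation loses almost all of the centralized premium. Deliberation restores its order, and confidential deliberation needs only a fraction $1/(k+1)$ of the bits, up to lower-order terms. In the single-choice economy, independent evaluators should also let the investor make comparisons herself.

The results are asymptotic in $e$ for a fixed economy, and they use the bounds on the density. They do not cover discrete returns or partial inspections. We have not determined the leading constant in Theorem \ref{thm:main}(i) for $k\ge2$, or whether the subpolynomial gap in part (iii) can be closed.

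\begin{thebibliography}{99}

\bibitem[Alon, Moitra and Sudakov(2013)]{AMS} Alon, N., A. Moitra, and B. Sudakov. 2013. ``Nearly Complete Graphs Decomposable into Large Induced Matchings and Their Applications.'' \emph{Journal of the European Mathematical Society} 15: 1575--1596.

\bibitem[Alon and Shraibman(2020)]{AS} Alon, N., and A. Shraibman. 2020. ``Number on the Forehead Protocols Yielding Dense Ruzsa--Szemer\'edi Graphs and Hypergraphs.'' \emph{Acta Mathematica Hungarica} 161.

\bibitem[Arieli, Gradwohl and Zeng(2026)]{AGZ} Arieli, I., R. Gradwohl, and Y. Zeng. 2026. Working paper on decentralized persuasion, as described in Section 1.4 of Jia, Wang and Xu (2026).

\bibitem[Behrend(1946)]{Behrend} Behrend, F. A. 1946. ``On Sets of Integers Which Contain No Three Terms in Arithmetical Progression.'' \emph{Proceedings of the National Academy of Sciences} 32: 331--332.

\bibitem[Bizzotto, R\"udiger and Vigier(2020)]{BRV} Bizzotto, J., J. R\"udiger, and A. Vigier. 2020. ``Testing, Disclosure and Approval.'' \emph{Journal of Economic Theory} 187.

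\bibitem[Chandra, Furst and Lipton(1983)]{CFL} Chandra, A. K., M. L. Furst, and R. J. Lipton. 1983. ``Multi-Party Protocols.'' \emph{Proceedings of STOC}, 94--99.

\bibitem[Doval(2018)]{Doval} Doval, L. 2018. ``Whether or Not to Open Pandora's Box.'' \emph{Journal of Economic Theory} 175: 127--158.

\bibitem[Dughmi and Xu(2016)]{DX} Dughmi, S., and H. Xu. 2016. ``Algorithmic Bayesian Persuasion.'' \emph{Proceedings of STOC}. arXiv:1503.05988.

\bibitem[Jia, Wang and Xu(2026)]{JWX} Jia, S., K. Wang, and R. Xu. 2026. ``Persuasion by Parts.'' arXiv:2611.02845.

\bibitem[Kamenica and Gentzkow(2011)]{KG} Kamenica, E., and M. Gentzkow. 2011. ``Bayesian Persuasion.'' \emph{American Economic Review} 101: 2590--2615.

\bibitem[Kushilevitz and Nisan(1997)]{KN} Kushilevitz, E., and N. Nisan. 1997. \emph{Communication Complexity}. Cambridge University Press.

\bibitem[Matyskov\'a and Montes(2023)]{MM} Matyskov\'a, L., and A. Montes. 2023. ``Bayesian Persuasion with Costly Information Acquisition.'' \emph{Journal of Economic Theory} 211.

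\bibitem[Mirzavand Boroujeni, Iyer and Cooper(2025)]{MIC} Mirzavand Boroujeni, N., K. Iyer, and W. L. Cooper. 2025. ``Decentralized Signaling Mechanisms.'' arXiv:2504.14163.

\bibitem[Rhee, Shim and Zhang(2021)]{RSZ} Rhee, K., M. Shim, and J. Zhang. 2021. ``State-Promoted Investment for Industrial Reforms: an Information Design Approach.'' arXiv:2105.09576.

\bibitem[Yang(2024)]{Yang} Yang, L. L. 2024. ``Information Design with Costly State Verification.'' CRC TR 224 Discussion Paper 502.

\bibitem[Yao(1979)]{Yao} Yao, A. C. 1979. ``Some Complexity Questions Related to Distributive Computing.'' \emph{Proceedings of STOC}, 209--213.

\end{thebibliography}

\newpage
\appendix
\section*{Appendix}
\section{Proofs}

\subsection{The benchmark}

\begin{proof}[Proof of Lemma \ref{lem:regret}]
The event in question is determined by $(s,\t_I)$ and the investor's own randomization. Her belief on it is therefore the conditional law of $\t$ given $(s,\t_I)$. Stopping must be at least as good as inspecting the remaining projects, which costs at most $ne$ and yields $u^*$. This proves the first claim, and summing over $(I,a)$ proves the second. For the converse, a strategy that inspects at least once yields at most $\E[u^*\mid s]-e<\E[u_a\mid s]$.
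\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:geo}]
Call the sets $\{u_{a'}=u_{b'}\}$, $a'\ne b'$, \emph{indifference hyperplanes}. Take an interior $\t$ on none of them, and put $r=u^*(\t)-u_a(\t)>0$. By assumption there are $\gamma>0$ and an interior ball, both independent of $\t$, on which $u_a-u_b\ge\gamma$ for all $b\ne a$. For $x$ in this ball let
\[
\t'=\t+\frac{2r}{2r+\gamma}(x-\t).
\]
Then $u_b(\t')-u_a(\t')\le(\gamma r-2r\gamma)/(2r+\gamma)<0$ for all $b\neq a$, and $\|\t'-\t\|\le2\sqrt n\,r/\gamma$. For generic $x$, the segment from $\t$ to $\t'$ meets no intersection of two distinct indifference hyperplanes.

Consider a point of the segment at which the best portfolio changes. The payoff differences among the portfolios that are optimal there are multiples of one affine function. If there were three such portfolios, one payoff function would be a convex combination of the other two and never uniquely best. So every change occurs at a margin. The spillover differs at the two ends of the segment, so one of these margins is contested. Its payoff difference vanishes within distance $2\sqrt n\,r/\gamma$ of $\t$, which gives the bound.
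\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cen}]
By Lemma \ref{lem:regret}, regret exceeds $\delta$ with probability at most $ne/\delta$. By Lemma \ref{lem:geo}, the event that regret is at most $\delta$ and $\mu\cdot\hat a\ne\mu\cdot a^*$ has probability at most $C\delta$. Taking $\delta=e^{1/2}$ in \eqref{eq:premium} gives the upper bound. The lower bound is the case $N=1$ of the construction for Theorem \ref{thm:main}(i) below. Finally, PM can simulate the investor's optimal strategy and add its history to his report. It is then optimal for her to stop at once and choose the portfolio that the simulation chose.
\end{proof}

\subsection{Upper bounds}

\begin{lemma}\label{lem:slab}
Let $\nu=\nu_1\otimes\dots\otimes\nu_N$, where each measure $\nu_j$ has total mass at most one, and let $1\le r\le N$. For each $j$, let $W_j\ge0$ be a function on the $j$th factor with $\nu_j(W_j\ge w)\le\pi_j/w$ for all $w>0$. For $j\le r$, let $X_j$ be a function on the $j$th factor with $\nu_j(X_j\in J)\le K|J|$ for all intervals $J$. Then, for all $\delta,w>0$,
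\[
\nu\Big(\Big|\sum_{j\le r}X_j\Big|\le\delta,\ \prod_{j\le N}W_j\ge w\Big)\le C\delta\Big(\frac{\prod_j\pi_j}{w}\Big)^{1-1/r},
\]
where $C$ depends only on $K$ and $N$.
\end{lemma}

\begin{proof}
The claim is immediate if $r=1$ or some $\pi_j=0$. Otherwise rescale so that every $\pi_j=1$.

First let $N=r$. Split the event according to an index $j$ at which $W_j$ is smallest. On the part with index $j$, the vector $(1/W_i)_{i\ne j}$ lies in
\[
S_w=\Big\{y\in(0,\infty)^{r-1}:\ \big(\max_iy_i\big)\prod_iy_i\le1/w\Big\}.
\]
Integrating over the $j$th factor bounds the measure of this part by $2K\delta$ times the measure, on the other factors, of $\{(1/W_i)_{i\ne j}\in S_w\}$. Every one-dimensional section of $S_w$ is an interval starting at zero, and $\nu_i(1/W_i\le y)\le y$. Replacing the laws of the coordinates by Lebesgue measure, one at a time, therefore cannot decrease the measure of $S_w$. By scaling, $\mathrm{Leb}(S_w)=w^{-(r-1)/r}\mathrm{Leb}(S_1)$.

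To see that $\mathrm{Leb}(S_1)$ is finite, fix $\gamma\in(1-1/r,1)$. Consider the part of $S_1$ on which a given coordinate is the largest and equals $z\ge1$. The other $r-2$ coordinates lie in $(0,z]$, and their product $P$ satisfies $1\le(z^2P)^{-\gamma}$. The volume of this part is at most
\[
(1-\gamma)^{-(r-2)}\int_1^\infty z^{-2\gamma+(r-2)(1-\gamma)}\,dz<\infty .
\]

If $N>r$, apply the bound with $w/\prod_{j>r}W_j$ in place of $w$, and integrate over the remaining factors using
$\int W_j^{1-1/r}d\nu_j\le1+\int_1^\infty x^{-r/(r-1)}dx=r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Let $\delta>0$. Regret exceeds $\delta$ with probability at most $ne/\delta$. To treat smaller regrets, fix a set $I$ of projects and portfolios $a\ne b$, and put $\ell=u_b-u_a$. Let $t_j$ consist of $s_j$ and the returns of the projects of block $j$ that lie in $I$. In the public case, also include $m$ in every $t_j$. Write $t=(t_1,\dots,t_N)$. By Lemma \ref{lem:regret} and a union bound over $(I,a,b)$, it suffices to bound the probability of
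\[
F=\big\{\E[\ell^+\mid t]\le ne,\ \ 0<\ell(\t)\le\delta,\ \ |h(\t)|\le K\ell(\t)\big\}.
\]
The set $I$ is fixed, so this event does not refer to the investor's strategy.

\emph{Step 1: product structure.}
Let $\mathbb Q$ be the law of $(\t,m,t)$ when the same protocol is run with uniform $\t$. The true law has density $f(\t)$ with respect to $\mathbb Q$. Hence $\Pr(F)\le\overline f\,\mathbb Q(F)$, and on $F$
\[
\E_{\mathbb Q}[\ell^+\mid t]\le\varepsilon:=ne\,\overline f/\underline f .
\]
Given $\t$, the probability of leaf $m$ is $\prod_j\phi_{j,m}(\t^j)$, where $\phi_{j,m}\le1$ is the product of the probabilities of agency $j$'s moves on the path to $m$. The restriction of $\mathbb Q$ to leaf $m$ is therefore a product $\nu_m=\bigotimes_j\nu_{j,m}$. Here $\nu_{j,m}$ is a measure on pairs $(\t^j,t_j)$ whose $\t^j$-marginal has density $\phi_{j,m}$. Let $\pi_{j,m}\le1$ be its total mass. The numbers $\pi_m=\prod_j\pi_{j,m}$ sum to one. Let $q_{j,m}$ be the density of the $t_j$-marginal of $\nu_{j,m}$ with respect to the sum of these marginals over all leaves. Then
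\[
\mathbb Q(m\mid t)=\frac{\prod_jq_{j,m}(t_j)}{\sum_{m'}\prod_jq_{j,m'}(t_j)} .
\]

\emph{Step 2: a pointwise inequality.}
Write $\ell=\sum_j\ell_j(\t^j)$ and fix $m$. Let $U_j$ be the probability, under $\nu_{j,m}(\cdot\mid t_j)$, that $\ell_j$ is at least its realized value. Given $t_j$, the event $U_j\le u$ has probability at most $u$. The blocks are independent under $\nu_m(\cdot\mid t)$, so
\[
\E_{\mathbb Q}[\ell^+\mid t]\ \ge\ \mathbb Q(m\mid t)\,\ell(\t)\prod_jU_j .
\]
Thus, $\nu_m$-almost everywhere on $\{\E[\ell^+\mid t]\le ne\}$,
\begin{equation}\label{eq:key}
\ell(\t)\le\varepsilon\sum_{m'}\prod_jW_j^{m'},\qquad
W_j^{m'}:=\frac{q_{j,m'}(t_j)}{q_{j,m}(t_j)\,U_j}.
\end{equation}
Conditioning on $t_j$ gives $\nu_{j,m}(W_j^{m'}\ge w)\le\pi_{j,m'}/w$. In the public case only the term $m'=m$ is nonzero.

\emph{Step 3: integration.}
Let $\delta_l=2^{-l}\delta$ for $l\ge0$. On $F\cap\{\delta_l/2<\ell\le\delta_l\}$, inequality \eqref{eq:key} gives
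\[
1\le\sum_{m'}\min\Big\{1,\frac{2\varepsilon}{\delta_l}\prod_jW_j^{m'}\Big\}
=\sum_{m'}\int_0^1\one\Big\{\prod_jW_j^{m'}\ge\frac{\tau\delta_l}{2\varepsilon}\Big\}\,d\tau ,
\]
and also $|h|\le K\delta_l$. The function $h$ is a sum of nonconstant affine functions of $r$ different blocks. Each has a bounded density under the corresponding $\nu_{j,m}$, because $\phi_{j,m}\le1$. By Lemma \ref{lem:slab},
\[
\nu_m(F)\le C\sum_{m'}\sum_{l\ge0}\int_0^1\delta_l\Big(\frac{e\,\pi_{m'}}{\tau\delta_l}\Big)^{1-1/r}d\tau
\le C\delta^{1/r}e^{1-1/r}\sum_{m'}\pi_{m'}^{1-1/r},
\]
where the sum has the single term $m'=m$ in the public case. By concavity, $\sum_m\pi_m^{1-1/r}\le M^{1/r}$. Put $R=M$ in the public case and $R=M^{r+1}$ in the confidential case. Summing over $m$, the probability in the proposition is at most
\[
ne/\delta+C(R\delta)^{1/r}e^{1-1/r}.
\]
With $\delta=(e/R)^{1/(r+1)}$ this is at most $CR^{1/(r+1)}e^{r/(r+1)}$.
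\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
By \eqref{eq:premium}, the premium is at most $C\Pr(\mu\cdot\hat a\ne\mu\cdot a^*)$. Use Lemma \ref{lem:geo}, and apply Proposition \ref{prop:upper} to each contested margin. Each has order $r\ge k$, and both bounds are nonincreasing in $r$ when $e\le1\le M$. Finally, every protocol is a centralized policy, so Proposition \ref{prop:cen} supplies the bound $Ce^{1/2}$.
\end{proof}

\subsection{Lower bounds}

Call $\{\mu\cdot\hat a>\mu\cdot a^*\}$ a \emph{gain} and $\{\mu\cdot\hat a<\mu\cdot a^*\}$ a \emph{loss}. By \eqref{eq:premium} and Lemma \ref{lem:regret}, the premium is at least
\begin{equation}\label{eq:gl}
\kappa\Pr(\text{gain})-C\Pr(\text{loss})-ne .
\end{equation}

The three constructions use the same coordinates. Fix a contested margin $\{a,b\}$ with $\mu\cdot a>\mu\cdot b$ such that $h=u_a-u_b$ has order $k$. Label the blocks so that $h$ depends on blocks $1,\dots,k$. The interior states at which exactly $a$ and $b$ are optimal form a relatively open subset of $\{h=0\}$. Choose one such state $\t^0$ that lies on no other indifference hyperplane.

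Write $h=X_1+\dots+X_k$, where $X_j$ is a linear function of block $j$ of $\t-\t^0$. For $j\le k$, pick one project with a nonzero coefficient in $X_j$, and let $Y_j$ list the other coordinates of $\t-\t^0$ in block $j$, if there are any. For $j>k$, let $Y_j$ list all the coordinates in block $j$. Then $(X,Y)$ is an affine coordinate system. Choose $\rho>0$ so small that
\[
O=\{|X_j|\le\rho\text{ for }j\le k,\ \ \|Y_j\|\le\rho\text{ for }j\le N\}
\]
lies inside the cube and meets no other indifference hyperplane. The set $O$ is convex and is a product over blocks. On $O$ only $a$ and $b$ can be optimal, so $u^*-u_a=h^-$ and $u^*-u_b=h^+$.

Call agency $j$ \emph{eligible} if $\|Y_j\|\le\rho$. In every construction, each agency includes $Y_j$ in its report. Given any $Y$ at which agencies $1,\dots,k$ are eligible, the conditional density of $X$ on $[-\rho,\rho]^k$ lies between two positive constants. Below, $\kappa_0$ is a sufficiently small constant and $e$ is sufficiently small.

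\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}(i)]
Let $\delta=\kappa_0e^{1/(k+1)}$. Agency $j\le k$ reports ``pass'' if it is eligible and $X_j\in[-\delta,\rho]$. Otherwise it reveals $X_j$.

If all $k$ agencies pass, then $h\ge-k\delta$, and $h<0$ requires $X_j\le k\delta$ for every $j$. So $\E[h^-\mid s]\le C\delta^{k+1}<e$ and $\E[h\mid s]>0$. If the other agencies are also eligible, the investor chooses $a$ without inspecting, by Lemma \ref{lem:regret}. Hence $\Pr(\text{gain})\ge\kappa\delta^k$.

To bound losses, consider any mistake and put $\ell=u_{a^*}-u_{\hat a}$. Then $\ell(\t)>0$, while $\ell\le0$ at the investor's final posterior mean. There are two cases.

Suppose she knows all the returns in some block $j_0$ on which $\ell$ depends. Apply \eqref{eq:key} with $M=1$ to the set $I$ that she inspected. Since $U_{j_0}=1$,
\[
0<\ell(\t)\le\varepsilon\Big/\prod_{j\ne j_0}U_j .
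\]
For fixed $(I,\ell,j_0)$, the right side is independent of $\t^{j_0}$ under $\mathbb Q$. For any fixed $\gamma\in(\frac k{k+1},1)$, this event therefore has probability at most
\[
C\,\E_{\mathbb Q}\min\Big\{1,\varepsilon\Big/\prod_{j\ne j_0}U_j\Big\}
\le C\varepsilon^\gamma\prod_{j\ne j_0}\E_{\mathbb Q}U_j^{-\gamma}
\le C\varepsilon^\gamma(1-\gamma)^{-N}=o(\delta^k).
\]

Suppose instead that she knows none of these blocks completely. Then each of them has passed, so in these blocks both $\t$ and her posterior mean agree with points of $O$. It follows that $\ell$ vanishes somewhere in $O$, so $\ell=\lambda h$ for some $\lambda\ne0$. Thus all $k$ agencies passed and she has learned no $X_j$. Her expectation of $h$ is then positive, which forces $\lambda<0$. Comparing gradients gives $\hat a-a^*=-\lambda(a-b)$, so the mistake is a gain.

Hence $\Pr(\text{loss})=o(\delta^k)$, and \eqref{eq:gl} is at least $\kappa e^{k/(k+1)}$.
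\end{proof}

If $k=1$, this also proves the lower bounds in parts (ii) and (iii). From now on let $k\ge2$.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}(ii)]
Part (i) covers $M\le N$. For larger $M$, set
\[
J=\Big\lfloor\min\Big\{\Big(\frac M{N+1}\Big)^{1/(k-1)},e^{-1/2}\Big\}\Big\rfloor,\qquad
w=\frac{\rho}{2kJ},\qquad\delta=\kappa_0(ew^{k-1})^{1/(k+1)}.
\]
Since $e\le J^{-2}$, we have $\delta\le w$ when $\kappa_0$ is small.

The agencies speak in order, and each either stops the protocol or continues it. An ineligible agency stops. An eligible agency $j<k$ continues if $X_j\in[l_jw,(l_j+1)w)$ for some $l_j\in\{0,\dots,J-1\}$, and announces $l_j$. Agency $k$, if eligible, continues if $X_k\in[-w\sum_{j<k}l_j-\delta,\ \rho]$. An eligible agency $j>k$ continues. After a stop, all returns are revealed. Otherwise only $Y$ is reported. There are at most $(N+1)J^{k-1}\le M$ leaves.

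After a transcript with no stop, the state is in $O$, $h\ge-\delta$, and $\Pr(h<0\mid s)\asymp\delta^k/w^{k-1}$. So $\E[h^-\mid s]\le C\delta^{k+1}/w^{k-1}<e$ and $\E[h\mid s]>0$, and the investor chooses $a$ without inspecting. There are no losses, and
\[
\Pr(\text{gain})\asymp J^{k-1}\delta^k\asymp(J^{k-1}e^k)^{1/(k+1)}
\asymp\min\{M^{1/(k+1)}e^{k/(k+1)},e^{1/2}\}.
\]
Now apply \eqref{eq:gl}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}(iii)]
For an integer $p\ge1$ to be chosen, define
\begin{gather*}
Q=3^p,\qquad d=(k-1)p,\qquad G=Q^{(k+1)p},\qquad H=3^{kd}(5dQ^2)^k,\\
\beta=\frac1{HG^{k-1}},\qquad\delta=\kappa_0(e\beta)^{1/(k+1)},\qquad L=G\delta .
\end{gather*}
Note that $1\le H\le\exp(Cp)$ and $L=\kappa_0(eG^2/H)^{1/(k+1)}$. For now assume
\begin{equation}\label{eq:small}
eG^2\le\exp(-C_1p),
\end{equation}
where $C_1$ is a large constant. In particular, $L<\rho/2$.

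Let $D=\{-(Q-1)/2,\dots,(Q-1)/2\}$. Each integer $l$ with $|l|\le(G-1)/2$ has a unique base-$Q$ expansion with $(k+1)p$ digits in $D$. Split its digits into three vectors $(y,z,x)\in D^p\times D^p\times D^d$. The \emph{cell} of $l$ is the interval $((l-1)\delta,l\delta]\subset[-L,L]$. Call an eligible agency $j\le k$ \emph{high} if $X_j\in[\rho/2,\rho]$, and \emph{marginal} if $X_j$ lies in a cell. In the latter case let $(y_j,z_j,x_j)$ be the digits of its cell.

\emph{Step 1: the protocol.}
Each agency $j\le k$ announces whether it is high, marginal or neither. Each other agency announces whether it is eligible. All returns are revealed, except in the following two cases, both of which require every agency to be eligible.

\begin{enumerate}[(a)]
\item \emph{Agencies $1,\dots,k$ are all marginal.} Each agency $j<k$ announces $y_j$, and agency $k$ announces whether $\sum_{j\le k}y_j=0$. If not, all returns are revealed. If so, let $\sigma=(y_1,\dots,y_{k-1})\in D^d$. Agency $j\le k$ reports the \emph{code} $(z_j,\xi_j,\alpha_j)$, where
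\[
\xi_j=x_j,\quad\alpha_j=2\,\sigma\cdot\xi_j\quad(j<k),\qquad
\xi_k=x_k+\sigma,\quad\alpha_k=2\,\sigma\cdot\xi_k-\|\sigma\|^2 .
\]
\item \emph{Agencies $1,\dots,k$ are all high.} Agency 1 draws $(z_1,\dots,z_k)$ uniformly from the tuples in $(D^p)^k$ with sum zero, and announces it. Agency $j\le k$ reports $(z_j,\xi_j,\alpha_j)$, where it privately draws $(\xi_j,\alpha_j)$ uniformly from $\{-Q,\dots,Q\}^d\times\{-2dQ^2,\dots,2dQ^2\}$.
\end{enumerate}
The protocol has at most $3^N+3Q^d$ leaves. The ranges in (b) contain all the values that occur in (a). Conditional on (b), each profile of codes in these ranges with $\sum_jz_j=0$ has probability at least
$Q^{-d}(3Q)^{-kd}(5dQ^2)^{-k}=\beta$.

\emph{Step 2: gains.}
Call a $k$-tuple of cells \emph{balanced} if $\sum_jy_j$, $\sum_jz_j$ and $\sum_jx_j$ are all zero. Its integers then sum to zero, so $-k\delta<h\le0$ on it. Every profile of codes produced in (a) satisfies
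\[
\Big\|\sum_j\xi_j\Big\|^2-\sum_j\alpha_j=\Big\|\sum_j\xi_j-\sigma\Big\|^2=\Big\|\sum_jx_j\Big\|^2 .
\]
Any tuple that produces the same codes as a balanced tuple must therefore have $\sum_jx_j=0$, and hence $\sigma=\sum_j\xi_j$. This determines every $y_j$ and $x_j$, and the $z_j$ are reported. So the codes of a balanced tuple arise only from that tuple and from case (b).

Given $Y$, these codes arise from the tuple with probability at most $C\delta^k$, and from case (b), where $h\ge\rho/2$, with probability at least $\kappa\beta$. After seeing them,
$\E[h^-\mid s]\le C\delta^{k+1}/\beta<e$ and $\E[h\mid s]>0$. The investor chooses $a$ without inspecting, so almost every state in the balanced tuple is a gain.

In each digit position there are at least $(Q/3k)^{k-1}$ choices of $k$ digits with sum zero: take the first $k-1$ to be at most $(Q-1)/(2k-2)$ in absolute value. There are thus at least $\exp(-Cp)G^{k-1}$ balanced tuples, and
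\begin{equation}\label{eq:gain}
\Pr(\text{gain})\ge\exp(-Cp)\,L^{k-1}\delta,\qquad
L^{k-1}\delta=G^{k-1}\delta^k\ge\exp(-Cp)\,Q^de^{k/(k+1)} .
\end{equation}

\emph{Step 3: losses.}
After seeing codes, the investor knows that $\t\in O$ and chooses $a$ or $b$. Let $B$ be the event that she sees codes and eventually chooses $b$. A loss requires $B$ and $h>0$. On $B$, her final expectation of $h^+$ is at most $ne$ by Lemma \ref{lem:regret}. Her final belief therefore gives case (b) probability at most $2ne/\rho\le1/2$. It follows that
\[
\Pr(B)\le2\Pr(\text{case (a)})\le CL^k,\qquad\E[h^+\one_B]\le CeL^k .
\]
Put $\eta=\sqrt{eL}<\rho/2$. The event $B\cap\{0<h\le\eta\}$ is contained in case (a), so it has probability at most $CL^{k-1}\eta$. By Markov's inequality,
\[
\Pr(\text{loss})\le CL^{k-1}\eta+CeL^k/\eta\le CL^{k-1}\sqrt{eL}.
\]
Combining this with \eqref{eq:gain},
\[
\frac{\Pr(\text{loss})}{\Pr(\text{gain})}\le\exp(Cp)\frac{\sqrt{eL}}{\delta}
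=\exp(Cp)\sqrt{\frac{eG^2}{L}}\le\exp(Cp)\,(eG^2)^{k/(2k+2)} .
\]
If $C_1$ in \eqref{eq:small} is large enough, the loss term in \eqref{eq:gl} is at most half the gain term. The term $ne$ is negligible uniformly in $p$, because $\exp(-Cp)Q^d=\exp(-Cp)3^{(k-1)p^2}$ is bounded away from zero. The premium is thus at least $\exp(-Cp)Q^de^{k/(k+1)}$.

\emph{Step 4: the choice of $p$.}
Let $T=\min\{M,e^{-(k-1)/(2k+2)}\}$, so that
$Te^{k/(k+1)}=\min\{Me^{k/(k+1)},e^{1/2}\}$.
Since $Q^d=G^{(k-1)/(k+1)}$, there is a constant $C_2$ such that, for $p\ge1$, the condition
\[
3^{(k-1)p^2}\exp(C_2p)\le T
\]
implies both \eqref{eq:small} and $3^N+3Q^d\le M$. Take the largest integer $p\ge0$ that satisfies it. If $p=0$, then $T$ is bounded and part (i) suffices. Otherwise $p\le\sqrt{\ln M}$, and maximality gives $Q^d\ge\exp(-Cp)\,T$. The bound follows.
\end{proof}

\subsection{The single-choice economy}

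Call the event that $\hat a$ and $a^*$ are two different projects a \emph{switch}. By \eqref{eq:premium}, the premium equals
\begin{equation}\label{eq:decomp}
\sum_i\mu_i\big[\Pr(\hat a=i,a^*=0)-\Pr(\hat a=0,a^*=i)\big]+O\big(\Pr(\text{switch})+e\big).
\end{equation}
Under an independent policy the pairs $(\t_i,s_i)$ are independent. The investor's belief about an uninspected project $i$ is therefore always its law given $s_i$. Write $\hth_i=\E[\t_i\mid s_i]$.

\begin{proof}[Proof of Theorem \ref{thm:single}(i) and (ii)]
Part (i) is Proposition \ref{prop:upper} with $M=K=1$ and $h=\t_i-\t_j$, summed over pairs of projects.

For the upper bound in (ii), suppose $\hat a=i$ and $a^*=0$. The investor has not inspected $i$, since $\t_i<c$. She could have inspected it and withdrawn if $\t_i<c$, so $s_i$ belongs to
$T_i=\{s_i:\E[(c-\t_i)^+\mid s_i]\le e\}$.
Let $y_i=\Pr(s_i\in T_i,\t_i<c)$. Then $\Pr(\hat a=i,a^*=0)\le\omega_iy_i$, and
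\[
\E[(c-\t_i)^+\one\{s_i\in T_i\}]\le e\Pr(s_i\in T_i)\le e\,(y_i+1-F_i(c)).
\]
For given $y_i$, the left side is smallest when the mass $y_i$ lies immediately below $c$. It is thus at least $\kappa y_i^2$, so $y_i\le C\sqrt e$. By continuity of $f_i$ it is then at least $(1-o(1))y_i^2/(2f_i(c))$. Hence
$y_i\le(1+o(1))\sqrt{2ef_i(c)(1-F_i(c))}$, uniformly over policies. Now use \eqref{eq:decomp} and part (i).

For the lower bound, fix $\eta\in(0,1)$. Let project $i$ pass if $\t_i\ge c-\delta_i$ and fail otherwise, where
\[
\delta_i=(1-\eta)\sqrt{2e(1-F_i(c))/f_i(c)} .
\]
If only $i$ passes, the expected regret of funding it is $((1-\eta)^2+o(1))e<e$, and the investor funds it without inspecting. So $\Pr(\hat a=i,a^*=0)\ge(1-o(1))\omega_if_i(c)\delta_i$. If $\t_i>c$, then $i$ passes, and her expectation of $\t_i$ exceeds $c$ whether or not she inspects it. So $\Pr(\hat a=0,a^*=i)=0$. Use \eqref{eq:decomp} and part (i), and let $\eta\to0$.
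\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:single}(iii)]
Write $\Lambda=e\ln(1/e)$ and $\Delta=e\ln^2(1/e)$. Fix $\eta\in(0,1)$ and define
\[
\psi_i(x)=\frac{(1-\eta)e\,f_i(x)}{x-c},\qquad
\lambda_i=\int_{c+\Delta}^1\psi_i(x)\,dx=(1-\eta+o(1))f_i(c)\Lambda .
\]
Choose $\delta_i$ with $\Pr(c-\delta_i\le\t_i<c)=\lambda_i$. Then $\delta_i=o(\Delta)$. If $\t_i\in[c-\delta_i,c)$, agency $i$ reports a random number in $[c+\Delta,1]$ with density $\psi_i/\lambda_i$. Otherwise it reports $\t_i$.

The odds that a report $x\ge c+\Delta$ is false are $(1-\eta)e/(x-c)$. For small $e$, therefore,
\[
0\le x-\hth_i\le(1-\eta)e\,\frac{x-c+\delta_i}{x-c}\le e .
\]
All other reports are true, and $\t_i$ never exceeds the report. So $\E[(\t_i-\hth_i)^+\mid s_i]\le e$ after every report. For any alternative worth $y$,
\[
\max\{\t_i,y\}\le\max\{\hth_i,y\}+(\t_i-\hth_i)^+ .
\]
Hence an inspection after which the investor stops is never worth more than $e$. By backward induction on the set of uninspected projects, it is optimal never to inspect.

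Now $\Pr(\hat a=i,a^*=0)\ge\lambda_i\prod_{j\ne i}F_j(c-\delta_j)$. Also $\Pr(\hat a=0,a^*=i)=0$, since $\t_i>c$ implies $\hth_i>c$. A switch between $i$ and $j$ requires $|\t_i-\t_j|\le2|\t_l-\hth_l|$ for some $l\in\{i,j\}$. By independence, this has probability at most $C\max_l\E|\t_l-\hth_l|\le Ce$. Use \eqref{eq:decomp} and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:single}(iii)]
Fix an independent policy under which the investor never inspects, and keep $\Lambda=e\ln(1/e)$. After almost every report profile, each option with the highest expected payoff has expected regret at most $ne$.

\emph{Step 1: consequences of deterrence.}
It is optimal to fund a project whenever some $\hth_j\ge c$. Doing so when all returns are below $c/2$ causes regret at least $c/2$. Hence, for small $e$,
\begin{equation}\label{eq:low}
\Pr(\t_j<c\text{ and }\hth_j<c\text{ for all }j)\ge\prod_jF_j(c/2)-2ne/c\ge\kappa .
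\end{equation}
Let $S_j=\{c,1\}\cup(\operatorname{supp}\hth_j\cap[c,1])$. Inspecting $i$ alone must be unprofitable, so for almost every $s_i$, every $j\ne i$ and every $y\in S_j$,
\begin{equation}\label{eq:one}
\min\big\{\E[(\t_i-y)^+\mid s_i],\ \E[(y-\t_i)^+\mid s_i]\big\}\le e .
\end{equation}
Indeed, the left side is the value of inspecting $i$ when the best alternative is $y=\max\{c,\max_{l\ne i}\hth_l\}$. By independence and continuity in $y$, the inequality holds on the whole support of this variable. By \eqref{eq:low}, that support contains $S_j\setminus\{1\}$. The case $y=1$ is trivial.

The minimum in \eqref{eq:one} is its first term if $y\ge\hth_i$, and its second term if $y\le\hth_i$. Let $g$ be the larger of $e$ and the greatest length of a component of any of the sets $[c,1]\setminus S_j$. When $\hth_i\ge c$, apply \eqref{eq:one} at the nearest points of $S_j$ above and below $\hth_i$. This gives
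\begin{align}
\E[(|\t_i-\hth_i|-g)^+\mid s_i]&\le2e&&\text{if }\hth_i\ge c,\label{eq:conc}\\
\Pr(\t_i<c\mid s_i)&\le e/(\hth_i-c-g)&&\text{if }\hth_i>c+g.\label{eq:hide}
\end{align}
From \eqref{eq:conc},
\begin{equation}\label{eq:tail}
\Pr(|\t_i-\hth_i|\ge x\mid s_i)\le4e/x\qquad\text{if }\hth_i\ge c\text{ and }x\ge2g .
\end{equation}
For $x=8g$ the right side is at most $1/2$. Since $f_i$ is bounded,
\begin{equation}\label{eq:mass}
\Pr(\hth_i\in J)\le C(|J|+g)\qquad\text{for every interval }J\subset[c,1].
\end{equation}

\emph{Step 2: gaps are short.}
Let $\zeta=\sum_i\Pr(\hth_i<c<\t_i)$. We claim that
\begin{equation}\label{eq:gap}
g\le C_0(\zeta+\Lambda)
\end{equation}
for a large constant $C_0$ and small $e$. Suppose not.

Take any project $i$ and any interval $J\subset[c,1]$ of length $g/7$. The probability that $\t_i\in J$ is at least $\kappa g$. Reports with $\hth_i<c$ contribute at most $\zeta$ to it. For an integer $l\ge2$, reports with $\hth_i\ge c$ at a distance from $J$ in $[lg,(l+1)g)$ contribute at most $Ce/l$, by \eqref{eq:tail} and \eqref{eq:mass}. Summed over $l\le1/g\le1/e$, these contribute at most $C\Lambda$. If $C_0$ is large, the remaining reports contribute at least $\kappa g/2$. By \eqref{eq:mass}, their total probability is at most $Cg$. So there is a constant $\kappa_1>0$ such that
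\begin{equation}\label{eq:core}
\Pr(\t_i\in J\mid s_i)\ge\kappa_1\quad\text{with positive probability.}
\end{equation}

Since $g>e$, some interval $(x,x+g)$ is a component of some $[c,1]\setminus S_j$. Cut it into seven equal intervals $J_1<\dots<J_7$, and take $i\ne j$. Choose a report $s_j$ satisfying \eqref{eq:core} for $J_4$. Almost surely, $\hth_j\le x$ or $\hth_j\ge x+g$. Choose $s_i$ satisfying \eqref{eq:core} for $J_2$ in the first case and for $J_6$ in the second. Let all other posterior means be below $c$. Such profiles have positive probability.

At these profiles every option has large expected regret. For option $0$, and hence for each project other than $i$ and $j$, it is at least $\E[(\t_i-c)^+\mid s]\ge\kappa_1g/7$. In the first case, the regret of $j$ is at least $\E[(\t_i-\hth_j)^+\mid s]\ge\kappa_1g/7$ by Jensen's inequality, and that of $i$ is at least $\E[(\t_j-\t_i)^+\mid s]\ge\kappa_1^2g/7$. In the second case, the regret of $i$ is at least $\E[(\hth_j-\t_i)^+\mid s]\ge\kappa_1g/7$, and that of $j$ is at least $\E[(\t_i-\t_j)^+\mid s]\ge\kappa_1^2g/7$. Thus $g\le7ne/\kappa_1^2$. This contradicts $g>C_0\Lambda$ for small $e$, and proves \eqref{eq:gap}.

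\emph{Step 3: switches.}
Let $V_l=|\t_l-\hth_l|$ if $\hth_l\ge c$, and $V_l=(\t_l-c)^+$ otherwise. By \eqref{eq:conc}, and by \eqref{eq:one} with $y=c$, we have $\E(V_l-g)^+\le2e$. If $\hat a=i$ and $a^*=j$, then
\[
Z:=\hth_i-\max\{c,\hth_j\}\ge0\qquad\text{and}\qquad0<\t_j-\t_i\le V_i+V_j-Z .
\]
If $\max\{V_i,V_j\}>2g$, then $|\t_i-\t_j|\le4(V_l-g)^+$ for some $l\in\{i,j\}$. By independence, this has probability at most $Ce$. Otherwise $0\le Z\le4g$. This last event is determined by the reports, and has probability at most $Cg$ by \eqref{eq:mass}. It therefore contributes at most $Ceg$ to expected regret. Splitting according to whether $\t_j-\t_i$ exceeds $\sqrt{eg}$, and using $e\le g$, we obtain
\begin{equation}\label{eq:switch}
\Pr(\text{switch})\le C\sqrt{eg}.
\end{equation}

\emph{Step 4: unprofitable projects that are funded.}
Fix $K\ge10$. We bound $\Pr(\t_i<c\le\hth_i)$. Reports with $c\le\hth_i\le c+K^2g$ have probability at most $CK^2g$, and each satisfies $\E[(c-\t_i)^+\mid s_i]\le e$. Splitting according to whether $c-\t_i$ exceeds $K\sqrt{eg}$ shows that they contribute at most $CK\sqrt{eg}$.

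Now take a report with $\hth_i>c+K^2g$. By \eqref{eq:tail}, $|\t_i-\hth_i|<Kg$ with conditional probability at least $1-4/K$. In that case
\[
e\le\t_i-c\le\frac K{K-1}\,(\hth_i-c-g).
\]
Together with \eqref{eq:hide}, this gives
\[
\Pr(\t_i<c\mid s_i)\le\frac e{1-5/K}\,\E\Big[\frac{\one\{\t_i\ge c+e\}}{\t_i-c}\,\Big|\,s_i\Big].
\]
Since $\int_{c+e}^1f_i(x)(x-c)^{-1}dx=(f_i(c)+o(1))\ln(1/e)$, we conclude that
\begin{equation}\label{eq:ext}
\Pr(\t_i<c\le\hth_i)\le\frac{(f_i(c)+o(1))\Lambda}{1-5/K}+CK\sqrt{eg}.
\end{equation}

\emph{Step 5: conclusion.}
We have $\Pr(\hat a=i,a^*=0)\le\omega_i\Pr(\t_i<c\le\hth_i)$. By \eqref{eq:low} and independence, $\sum_i\mu_i\Pr(\hat a=0,a^*=i)\ge\kappa\zeta$. Substituting \eqref{eq:gap}, \eqref{eq:switch} and \eqref{eq:ext} into \eqref{eq:decomp}, the premium is at most
\[
\frac{(1+o(1))\Lambda}{1-5/K}\sum_i\mu_i\omega_if_i(c)+CK\sqrt{e\Lambda}+\big(CK\sqrt{e\zeta}-\kappa\zeta\big).
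\]
The last bracket is at most $CK^2e$ for every $\zeta\ge0$, and $\sqrt{e\Lambda}=o(\Lambda)$. All the bounds are uniform over policies. Let $e\to0$ and then $K\to\infty$.
\end{proof}

\end{document}
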